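# Theoretical Analysis of Noise Dissipation by the Softmax Operator in Dynamic Policy Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Error-propagation bounds for dynamic policy programming (DPP) treat the update errors as given. We ask whether the inverse temperature $\beta$ changes how much noise DPP creates for itself, and show that it does. Suppose that DPP draws one transition per state-action pair in each iteration, in an MDP with horizon $H$ and mixing time $\tau$. With a suitable finite $\beta$, it reaches average loss $\epsilon$ in $\tilde O(\tau^2H^2/\epsilon^2)$ iterations, whatever the number of states. With the max operator it needs $\Omega(\tau H^3/\epsilon^2)$. For $\tau\le\sqrt H$, no temperature improves the first bound beyond logarithms, and the benefit ends abruptly: once $\beta$ passes a threshold of order $\epsilon/(\tau^2H)$, the cost is $\Omega(H^3/\epsilon^2)$. In particular, on rapidly mixing MDPs the softmax makes DPP minimax optimal up to logarithms, while the max loses a factor of the horizon.

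## 1 INTRODUCTION

DPP combines a softmax operator with a gap-increasing update (Azar et al. (2012); Rawlik (2013)). Kozuno et al. (2019) pointed out a puzzle: the original performance bound is best at $\beta=\infty$, yet experiments favor a finite $\beta$. They proved a bound in which a small $\beta$ removes a horizon factor from the error term. Vieillard et al. (2020) then obtained the linear horizon factor at every temperature, provided that the value estimates stay bounded. Their bound is again best at $\beta=\infty$.

To our knowledge, therefore, *(i) a finite $\beta$ has not been shown to reduce the sample complexity of DPP*, and *(ii) it is not known how small $\beta$ must be to help*. All these analyses ask how a given error sequence propagates. Sampling errors, however, depend on the current value estimate, which contains the noise of earlier iterations.

We analyze this feedback and show the following, where $\beta_c=\epsilon/(\tau^2H)$.

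1. (Theorem 1) With $\beta$ slightly below $\beta_c$, DPP needs $\tilde O(\tau^2H^2/\epsilon^2)$ samples per state-action pair.
2. (Theorem 2) The max operator needs $\Omega(\tau H^3/\epsilon^2)$. For $\tau\le\sqrt H$, every $\beta$ above a constant multiple of $\beta_c$ needs $\Omega(H^3/\epsilon^2)$.
3. (Corollary 4) For $\tau\le\sqrt H$, the sample complexity at the best temperature is $\tilde\Theta(\tau^2H^2/\epsilon^2)$. Without mixing, no temperature is minimax optimal.

## 2 REINFORCEMENT LEARNING

We consider finite MDPs with rewards in $[0,1]$, discount factor $\gamma\in[1/2,1)$ and horizon $H=1/(1-\gamma)$. The action set $\mathcal A(s)$ may depend on the state, and $|\mathcal A|\ge2$ bounds its size. We write
$$(Pf)(s,a)=\sum_yP(y|s,a)f(y),\qquad(\pi g)(s)=\sum_a\pi(a|s)g(s,a),\qquad G_\pi=\gamma\pi P,$$
and $df=\sum_sd(s)f(s)$ for a distribution $d$. The value functions $V^\pi,V^*,Q^*$ are the usual unregularized ones.

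Let $\mathrm{sp}(f)=\max f-\min f$. An MDP has *mixing time at most* $\tau\in\mathbb N$ if
$$\mathrm{sp}(G_\pi^\tau f)\le\tfrac12\,\mathrm{sp}(f)$$
for every $f$ and every stationary, possibly stochastic, policy $\pi$. Discounting alone gives this with $\tau=\lfloor H\rfloor$. We therefore always take $\tau\le H$, and no MDP is excluded. Summing $V^*=\sum_tG_{\pi^*}^t\pi^*r$ in blocks of length $\tau$ gives $\mathrm{sp}(V^*)\le2\tau$.

The letters $c$ and $C$ denote small and large positive absolute constants. The symbols $\lesssim$ and $\asymp$ hide absolute constants, and tildes on $O$ and $\Theta$ hide logarithms.

## 3 SAMPLED DPP

At iteration $k$, an independent next state $y_k(s,a)\sim P(\cdot|s,a)$ is drawn for each pair. Starting from $\Psi_0=0$, DPP computes
$$v_k=m_\beta\Psi_k,\qquad q_k(s,a)=r(s,a)+\gamma v_k(y_k(s,a)),\qquad\Psi_{k+1}=q_k+\Psi_k-v_k,$$
where
$$(m_\beta\Psi)(s)=\frac1\beta\log\Big(\frac1{|\mathcal A(s)|}\sum_ae^{\beta\Psi(s,a)}\Big).$$
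Its policy is $\pi_k(a|s)\propto e^{\beta\Psi_k(s,a)}$. For $\beta=\infty$ we use the maximum and break ties uniformly. This is the case $\alpha=1$ of conservative value iteration (Kozuno et al. (2019)), with the sampling scheme of DPP-RL (Azar et al. (2012)).

Let $\mathbb E_k$ denote expectation given the history $\mathcal F_k=\sigma(y_0,\dots,y_{k-1})$. For an initial distribution $\rho$, we measure the expected loss of a uniformly chosen iterate,
$$\mathrm{Loss}_K=\frac1K\sum_{k<K}\mathbb E\,\rho(V^*-V^{\pi_k}).$$

For finite $\beta$ we have $\pi_k=e^{\beta(\Psi_k-v_k)}/|\mathcal A(s)|$, and hence
$$v_{k+1}=\beta^{-1}\log(\pi_ke^{\beta q_k}),\qquad\pi_{k+1}(a|s)=\pi_k(a|s)\,e^{\beta(q_k(s,a)-v_{k+1}(s))}.\tag{1}$$
Define $\pi_{k+t}\propto\pi_ke^{t\beta q_k}$ for $t\in[0,1]$, and $\bar\pi_k=\int_0^1\pi_{k+t}\,dt$. Differentiating $\log(\pi_ke^{t\beta q_k})$ in $t$ gives
$$v_{k+1}=\bar\pi_kq_k,\qquad v_{k+1}^2=\bar\pi_kq_k^2-\mathrm{Var}_{\bar\pi_k}(q_k).\tag{2}$$
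In particular $v_k,q_k\in[0,H]$, which also holds for $\beta=\infty$.

Identity (2) suggests the mechanism informally. Under the max operator, $v_{k+1}(s)$ copies a single sampled target unless the greedy action changes. It thus resembles one Monte Carlo return, whose variance can be of order $\tau H$, and this noise enters every later update. Under the softmax, each state with nearly tied actions averages several targets and removes variance. We call this *dissipation*.

## 4 THEORETICAL ANALYSIS

The proofs are in the Appendix.

### 4.1 A Small β Dissipates Sampling Noise

**Theorem 1.** *Let the mixing time be at most $\tau$, let $\beta\in(0,1/2]$, and put $L=\tau\lceil2\log_2(1/\beta)\rceil$. If $\beta HL^2\le c$, then for every $\rho$ and $K$,*
$$\mathrm{Loss}_K\le CH\Big(\frac{\log|\mathcal A|}{\beta K}+\beta\tau L\Big).$$
*In particular, let $\epsilon\le1$ and $\beta\le c\epsilon/(\tau^2H\log^2(2H/\epsilon))$. Then $\mathrm{Loss}_K\le\epsilon$ for all $K\ge CH\log|\mathcal A|/(\beta\epsilon)$.*

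The first term is the usual price of a small learning rate. The second accounts for all of the sampling noise.

**Remark 1.** *The bound does not involve the number of states, even logarithmically. It also does not require the value estimates to converge: by (2), $v_k$ is overwritten with fresh one-sample targets at every iteration.*

### 4.2 Above a Threshold, the Noise Persists

**Theorem 2.** *Let $H\ge C$, $\epsilon\le c$ and $2\le\ell\le\min\{\tau/4,\sqrt H\}$. There are an MDP with mixing time at most $\tau$, at most two actions per state and $\mathrm{poly}(H/\epsilon)$ states, and an initial distribution $\rho$, with the following property. Whenever*
$$\frac{C\epsilon}{\ell\tau H}\le\beta\le\infty\qquad\text{and}\qquad\frac{H^2}{\epsilon}\le K\le\frac{c\,\tau H^3}{\ell\,\epsilon^2},$$
*both $\mathrm{Loss}_K$ and $\mathbb E\,\rho(V^*-V^{\pi_K})$ exceed $\epsilon$.*

The parameter $\ell$ is the mean waiting time between decisions. Frequent decisions make the noise more harmful. Rare decisions give the softmax fewer opportunities to dissipate it.

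Two elementary bounds cover small $\beta$ and small $K$.

**Proposition 3.** *Among two-action MDPs with mixing time one:*

*(a) for $\epsilon\le1/2$, some MDP has $\mathrm{Loss}_K>\epsilon$ for all $K\le H/(4\beta\epsilon)$;*

*(b) for every $K$ and every algorithm using $K$ samples per pair, some MDP forces expected loss at least $H/(256\sqrt K)$.*

### 4.3 The Best Temperature

Let $K_\beta$ be the smallest $K$ such that $\mathrm{Loss}_K\le\epsilon$ for every $\rho$ and every MDP with horizon $H$, mixing time at most $\tau$, and at most two actions per state.

**Corollary 4.** *Let $H\ge C$, $8\le\tau\le H$, $\epsilon\le c$ and $\beta_c=\epsilon/(\tau^2H)$.*

*(a) $K_\beta\asymp H/(\beta\epsilon)$ for $\beta\le c\beta_c/\log^2(2H/\epsilon)$, whereas $K_\infty\gtrsim\tau H^3/\epsilon^2$.*

*(b) If $\tau\le\sqrt H$, then $K_\beta\gtrsim H^3/\epsilon^2$ for all $\beta\ge C\beta_c$, and*
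$$\frac{\tau^2H^2}{\epsilon^2}\lesssim\inf_\beta K_\beta\lesssim\frac{\tau^2H^2}{\epsilon^2}\log^2\frac{2H}\epsilon .$$

*(c) If $\tau\ge\sqrt H$, then $\inf_\beta K_\beta\gtrsim\tau H^{5/2}/\epsilon^2$.*

Part (a) answers (i): the softmax saves a factor of at least $H/\tau$, up to logarithms. Part (b) answers (ii). For constant $\tau$, the cost falls like $1/\beta$ until it nearly reaches the minimax rate $H^2/\epsilon^2$. A further polylogarithmic increase of $\beta$ then raises it to at least order $H^3/\epsilon^2$.

**Remark 2.** *Taking $\tau=\lfloor H\rfloor$ in (c) gives $\Omega(H^{7/2}/\epsilon^2)$ at every temperature. The minimax rate over all MDPs is $\tilde\Theta(H^3/\epsilon^2)$, so some structural assumption is needed for DPP to be optimal.*

## 5 Related research

The closest analyses are those of Azar et al. (2012), Kozuno et al. (2019) and Vieillard et al. (2020), discussed in Section 1. The best earlier rate we know for one-sample DPP is $\tilde O(H^4/\epsilon^2)$ per pair, noted by Vieillard et al. (2020) for the hard limit. Kozuno et al. (2022) prove minimax optimality of a closely related algorithm at $\beta=\infty$ using large batches. They allow a finite $\beta$ when it is large enough to be harmless. Liu et al. (2025) also use batches to analyze policy mirror descent with one-step evaluation.

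Other algorithms are known to be optimal. Variance-reduced Q-learning attains the leading rate $\mathrm{sp}(V^*)H^2/\epsilon^2$ (Wang et al. (2023)), and Chen et al. (2026) attain $H^3/\epsilon^2$ at all accuracies without storing a model. Our results concern what the temperature alone achieves in DPP. Fox et al. (2016) motivated soft updates by overestimation, and Li et al. (2024) used overestimation to prove a lower bound for Q-learning. That averaging over actions reduces the variance of a target is the idea behind Expected Sarsa (van Seijen et al. (2009)).

Our proofs borrow the regret inequality for exponential weights (see Even-Dar et al. (2009) for its use in MDPs), the total-variance argument (Azar et al. (2013)), conditioning on a delayed iterate (Bhandari et al. (2018)), and waiting states in hard instances (Lattimore and Hutter (2012)).

## 6 Conclusion

The temperature of DPP controls how much of its own sampling noise the algorithm retains. This gives a polynomial separation between the softmax and the max, and determines the sample complexity at the best temperature, up to logarithms, for $\tau\le\sqrt H$.

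The upper bound concerns the expected loss of a random iterate, and we do not prove it for the last iterate. We also leave open the gap between $\tau H^{5/2}$ and $\tau^2H^2$ for $\tau>\sqrt H$, and the exact cost above the threshold.

## References

Azar, M. G., Gómez, V., and Kappen, H. J. (2012). Dynamic policy programming. *JMLR*, 13.

Azar, M. G., Munos, R., and Kappen, H. J. (2013). Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 91.

Bhandari, J., Russo, D., and Singal, R. (2018). A finite time analysis of temporal difference learning with linear function approximation. *COLT*.

Chen, Z., Lu, C., and Zhang, Z. (2026). Optimal model-free sample complexity for time-homogeneous MDPs. arXiv:2612.20059.

Even-Dar, E., Kakade, S. M., and Mansour, Y. (2009). Online Markov decision processes. *Mathematics of Operations Research*, 34.

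Fox, R., Pakman, A., and Tishby, N. (2016). Taming the noise in reinforcement learning via soft updates. *UAI*.

Kozuno, T., Uchibe, E., and Doya, K. (2019). Theoretical analysis of efficiency and robustness of softmax and gap-increasing operators in reinforcement learning. *AISTATS*.

Kozuno, T., et al. (2022). KL-entropy-regularized RL with a generative model is minimax optimal. arXiv:2205.14211.

Lattimore, T. and Hutter, M. (2012). PAC bounds for discounted MDPs. *ALT*.

Li, G., Cai, C., Chen, Y., Wei, Y., and Chi, Y. (2024). Is Q-learning minimax optimal? A tight sample complexity analysis. *Operations Research*, 72.

Liu, J., Li, W., and Wei, K. (2025). On the convergence of policy mirror descent with temporal difference evaluation. arXiv:2509.18822.

Rawlik, K. C. (2013). *On probabilistic inference approaches to stochastic optimal control*. PhD thesis, University of Edinburgh.

van Seijen, H., van Hasselt, H., Whiteson, S., and Wiering, M. (2009). A theoretical and empirical analysis of Expected Sarsa. *ADPRL*.

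Vieillard, N., Kozuno, T., Scherrer, B., Pietquin, O., Munos, R., and Geist, M. (2020). Leverage the average: an analysis of KL regularization in reinforcement learning. *NeurIPS*.

Wang, S., Blanchet, J., and Glynn, P. (2023). Optimal sample complexity of stable discounted Markov decision processes. arXiv:2302.07477, revised version.

## A PROOF OF THEOREM 1

We bound the loss by the dissipated variance, and then the dissipated variance by the loss.

Put $\theta=\beta HL^2\le c$ and $\eta=2^{-L/\tau}\le\beta^2$. Then $H,L\le1/\beta$, $\eta H\le\beta$ and $\eta H^2\le1$. Let
$$G_m=G_{\pi_m},\qquad d_m=(1-\gamma)\rho(I-G_m)^{-1}.$$
Thus $d_m=(1-\gamma)\rho+d_mG_m$, and in particular $d_mG_m\le d_m$. Define
$$\Delta=V^*-Q^*,\qquad u_j=v_j-V^*,\qquad\zeta(s,a,y)=\gamma\big(V^*(y)-PV^*(s,a)\big).$$
Then $P\zeta=0$, $|\zeta|\le2\tau$, $|u_j|\le H$, and
$$x_j:=q_j-V^*=\zeta-\Delta+\gamma u_j(y_j),\qquad u_{j+1}=\bar\pi_jx_j.\tag{3}$$
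The performance difference identity is $\rho(V^*-V^{\pi_m})=H\,d_m\pi_m\Delta$. So $\mathrm{Loss}_K=HX/K$, where $X=\sum_{m<K}\mathbb E\,d_m\pi_m\Delta$.

### A.1 Slowly Changing Policies

Since $q_k\in[0,H]$, we have $\pi_t\le e^{\beta H|t-t'|}\pi_{t'}$ for real $t,t'\ge0$. Policies at most $3L$ iterations apart are therefore within a factor $2$ of each other, and so are variances under them.

**Lemma 5.** *If $|m-m'|\le2L$, then*
$$|d_{m'}f-d_mf|\le\frac{2\theta|m-m'|}{L}\,d_m|f|+\eta\,\mathrm{sp}(f).$$

*Proof.* We have $d_m=(1-\gamma)\sum_{t<L}\rho G_m^t+d_mG_m^L$. Replace $G_m$ by $G_{m'}$ on the right to get a measure $\tilde d$. It is within a factor $e^{\theta|m-m'|/L}$ of $d_m$. Moreover, $d_{m'}f-\tilde df=(d_{m'}-d_m)G_{m'}^Lf$, whose absolute value is at most $\eta\,\mathrm{sp}(f)$. ∎

Let $\sigma_j^2=\mathrm{Var}_{\pi_j}(q_j)$, and define
$$w_j=\sigma_j^2+(1-\gamma)G_ju_j^2\le H^2,\qquad Y=K+LH^2+\sum_{m<K}\mathbb E\,d_mw_{m+2L}.$$
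For an array of random state functions $Z_{m,j}$ and $0\le t\le2L$, write
$$\|Z\|_t=\sum_{m<K}\mathbb E\,d_m|Z_{m,m+t}|.$$
When $m+t\ge2L$, Lemma 5 gives $d_mw_{m+t}\le2d_{m+t-2L}w_{m+t}+1$. At most $2L$ other indices $m$ remain. Hence $\|w\|_t\le2Y$.

For $t\in(i,i+1)$ we have $\frac d{dt}\pi_tg=\beta\,\mathrm{Cov}_{\pi_t}(q_i,g)$. Thus, for $m\le j\le m+2L$,
$$|(\bar\pi_j-\pi_m)g|\le2\beta\sum_{i=m}^j\sigma_i\sqrt{\mathrm{Var}_{\pi_j}(g)}.$$
Put $e_{m,j}=\beta\sum_{i=m}^{m+2L}(w_i+w_j)$. Since $|x_j|\le H$, it follows that
$$|(\bar\pi_j-\pi_m)x_j|\le e_{m,j},\qquad|(\bar\pi_j-\pi_m)x_j^2|\le2He_{m,j},\qquad\|e\|_t\le12\beta LY.\tag{4}$$

**Lemma 6.** *Let $f_j$ be $\mathcal F_j$-measurable state functions with $|f_j|\le F$, and let $R_{m,j}=\mathbb E_m[f_{j+1}-G_mf_j]$.*

*(a) There are $\mathcal F_m$-measurable scalars $\kappa_{m,j}$ such that, for $L\le t\le2L$,*
$$\|\mathbb E_mf_j-\kappa_{m,j}\|_t\le2K\eta F+\sum_{i=t-L}^{t-1}\|R\|_i.$$

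*(b) We have*
$$(1-\gamma)\sum_{m<K}\mathbb E\,\rho f_{m+2L}\le\sum_{m<K}\mathbb E\,d_mR_{m,m+2L}+2\theta\max_{L\le t<2L}\|R\|_t+2F+3K\eta F.$$

*Proof.* For $j\ge m+L$,
$$\mathbb E_mf_j=G_m^L\mathbb E_mf_{j-L}+\sum_{i=j-L}^{j-1}G_m^{j-1-i}R_{m,i}.$$
The first term has span at most $2\eta F$. Let $\kappa_{m,j}$ be its minimum, and use $d_mG_m\le d_m$. This proves (a).

For (b), note that
$$d_mR_{m,j}=\mathbb E_m[d_mf_{j+1}-d_mf_j+(1-\gamma)\rho f_j].$$
Take $j=m+2L$ and sum by parts. The boundary terms total at most $2F$. The remaining terms are, for $1\le m<K$,
$$\mathbb E(d_{m-1}-d_m)f_j=\mathbb E(d_{m-1}-d_m)(\mathbb E_mf_j-\kappa_{m,j}).$$
Bound them by Lemma 5 and part (a). ∎

### A.2 The First Moment

Let $W_N=\sum_{k=1}^Nv_k$. Iterating (1) and using $\pi_N\le1$ gives, for every action $a$,
$$W_N(s)\ge\sum_{k<N}q_k(s,a)-\beta^{-1}\log|\mathcal A|.$$
Choose an optimal action and take expectations. Since $v_0=0$ and $v_N\le H$,
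$$\mathbb EW_N\ge N\pi^*r+G_{\pi^*}\mathbb EW_N-H-\beta^{-1}\log|\mathcal A|.$$
Therefore $\mathbb EW_N\ge NV^*-H(H+\beta^{-1}\log|\mathcal A|)$. Taking $N=K+2L-1$ and removing the first $2L-1$ terms yields
$$(1-\gamma)\sum_{m<K}\mathbb E\,\rho u_{m+2L}\ge-H-2L-\beta^{-1}\log|\mathcal A|.\tag{5}$$

Apply Lemma 6 to $f=u$. By (3), its residual is
$$R_{m,j}=-\pi_m\Delta+\mathbb E_m(\bar\pi_j-\pi_m)x_j.$$
By (4), for $0\le t\le2L$,
$$\sum_{m<K}\mathbb E\,d_mR_{m,m+2L}\le-X+12\beta LY,\qquad\|R\|_t\le X+12\beta LY.\tag{6}$$
Combining (5), (6) and Lemma 6(b), and absorbing $2\theta X$, we get
$$X\lesssim\beta^{-1}\log|\mathcal A|+\beta LY.\tag{7}$$

### A.3 The Second Moment

First, $d_m\pi_mP\zeta^2\le8\tau$. To see this, let $U=V^*-\min V^*\in[0,2\tau]$. Then $U-\gamma PU\le1+\Delta$, so
$$P\zeta^2\le\gamma PU^2-(\gamma PU)^2\le\gamma PU^2-U^2+4\tau(1+\Delta).$$
Now use $d_mG_m\le d_m$ and $d_m\pi_m\Delta\le1$.

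Apply Lemma 6 to $f=u^2$. We have $u_{j+1}^2=\bar\pi_jx_j^2-\mathrm{Var}_{\bar\pi_j}(q_j)$. By (3), the residual is $J_{m,j}-S_{m,j}$, where
$$S_{m,j}=\mathbb E_m\big[\mathrm{Var}_{\bar\pi_j}(q_j)+(1-\gamma)G_mu_j^2\big]\in\big[\tfrac12\mathbb E_mw_j,\;2\mathbb E_mw_j\big],$$
$$J_{m,j}=\pi_m\big[P\zeta^2+\Delta^2-2\gamma\Delta\,P\mathbb E_mu_j+2\gamma P(\zeta\,\mathbb E_mu_j)\big]+\mathbb E_m(\bar\pi_j-\pi_m)x_j^2.$$
Since $P\zeta=0$, we may subtract a scalar from $\mathbb E_mu_j$ in the fourth term and apply Lemma 6(a) with $f=u$. Together with (4) and (6), this gives, for $L\le t\le2L$,
$$\begin{aligned}\|J\|_t&\le8K\tau+3HX+4\tau\big(2K\eta H+LX+12\beta L^2Y\big)+24\beta HLY\\&\lesssim K\tau+HLX+\theta Y,\end{aligned}$$
where we used $\tau\le H$. Also $\|S\|_t\le4Y$. The left side of Lemma 6(b) is now nonnegative, so
$$\tfrac12(Y-K-LH^2)\lesssim K\tau+HLX+\theta Y+H^2.$$
For small $\theta$ this gives $Y\lesssim K\tau+HLX+LH^2$. Substituting into (7),
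$$X\lesssim\beta^{-1}\log|\mathcal A|+\beta\tau LK+\theta X+\theta H.$$
Absorbing $\theta X$ and using $H\le1/\beta$ proves the first claim.

The function $\beta\log^2(1/\beta)$ increases on $(0,e^{-2}]$. Hence the hypothesis of the second claim makes $\beta HL^2$, and so $\beta\tau LH$, a small multiple of $\epsilon$. The second claim follows. ∎

## B PROOF OF THEOREM 2

### B.1 The MDP

For each *type* $x\in\{0,1\}$ there are $n$ *decision states*. At a decision state $s$, action $\pm$ leads to a private *waiting state* $s^\pm$ of the same type. A waiting state has one action, with three possible outcomes:

- with probability $1-1/\ell$, it stays;
- with probability $1/\ell-4/\tau$, it moves to a uniform decision state of its own type;
- with probability $4/\tau$, it *resets* to a uniform decision state of either type.

Every state of type $x$ pays $x/2$. Each $s^+$ pays an additional bonus $\delta=C_2\epsilon/H\le1/2$, where the absolute constant $C_2\ge1$ is fixed below. Note that $K\delta\ge H$. Let $\rho$ be uniform on the decision states. We take $n\ge(H/\delta)^2$ and large enough for Lemma 7 at the largest allowed $K$. This requires only $n=\mathrm{poly}(H/\epsilon)$.

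From any state, the next state is a waiting state with probability at least $1/2$. So every row of $(\pi P)^2$ dominates $(2/\tau)\rho$. As $(1-2/\tau)^{\lfloor\tau/2\rfloor}<1/2$ for $\tau\ge8$, the mixing time is at most $\tau$. Every decision state visited is uniformly distributed, so
$$\rho(V^*-V^\pi)\ge\frac{H\delta}4\sum_s\rho(s)\pi(-|s).\tag{8}$$

Kind (decision or waiting) and type divide the states into four *blocks*. The blocks form a Markov chain with kernel $\bar P$. Its stationary law $\mu$ gives the decision blocks total mass $1/(\ell+1)$.

Let $V$ be the value function without the bonus. It does not depend on the policy, is constant on blocks, and has $\mathrm{sp}(V)\le\tau$. In this appendix,
$$u_k=v_k-V,\qquad\zeta(s,y)=x/2+\gamma V(y)-V(s)\quad\text{for }s\text{ of type }x.$$
Couple two trajectories until their first reset. This shows that $V$ differs between the two decision blocks by at least $\frac12(1/H+4/\tau)^{-1}\ge\tau/10$. Transitions other than resets change $V$ by at most $1/2$. Hence at every waiting state
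$$P\zeta=0,\qquad|\zeta|\le\tau,\qquad\tau/400\le P\zeta^2\le5\tau,\qquad|\zeta|\le1/2\text{ on a stay}.\tag{9}$$

### B.2 Dissipation at a Decision State

Fix a decision state $s$ and put
$$D_k=\Psi_k(s,+)-\Psi_k(s,-),\qquad z_k=\gamma\big(v_k(s^+)-v_k(s^-)\big),\qquad p_k=\pi_k(+|s).$$
Then $D_{k+1}=D_k+z_k$, so $p_{k+1}$ is $\mathcal F_k$-measurable. Define $h_k=(p_{k+1}-p_k)z_k\ge0$.

Let $\varphi(D)=\beta^{-1}\log\cosh(\beta D/2)$, or $|D|/2$ if $\beta=\infty$. This function is convex, and $p_k-\frac12$ is a subgradient at $D_k$. The update reads
$$v_{k+1}(s)=\tfrac12\big(q_k(s,+)+q_k(s,-)\big)+\varphi(D_{k+1})-\varphi(D_k).$$
Thus, for some $\bar p$ between $p_k$ and $p_{k+1}$,
$$u_{k+1}(s)=\gamma\big(\bar p\,u_k(s^+)+(1-\bar p)u_k(s^-)\big),\qquad\bar p(1-\bar p)z_k^2\le(H+1/\beta)h_k.\tag{10}$$
To check the inequality for finite $\beta$, use the mean value theorem to write $p_{k+1}-p_k=\beta\hat p(1-\hat p)z_k$, with $\hat p$ between $p_k$ and $p_{k+1}$. Then use $\bar p(1-\bar p)\le\hat p(1-\hat p)+|p_{k+1}-p_k|$ and $|z_k|\le H$. For $\beta=\infty$, either the left side vanishes or $|p_{k+1}-p_k|\ge1/2$.

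Let $\lambda=\gamma(1-1/\ell)$, so that $\lambda\ge1/4$ and $1/\ell\le1-\lambda\le2/\ell$. Since $\mathbb E_kz_{k+1}=\lambda z_k+\gamma\delta$,
$$\mathbb E_k\big[(p_{k+1}-\tfrac12)z_{k+1}\big]\ge\lambda(p_k-\tfrac12)z_k+\lambda h_k-\delta.$$
By convexity, $\sum_{k<T}(p_k-\frac12)z_k\le\varphi(D_T)\le|D_T|/2$. Summing up to any stopping time $T\le K$ therefore gives
$$\mathbb E\sum_{k<T}h_k\lesssim K\delta+\mathbb E|D_T|/\ell.\tag{11}$$

### B.3 The Distribution of the Preferences

We first remove the bonus of $s^+$ from $D_k$. Let $\tilde v_0^\pm=0$ and
$$\tilde v_{k+1}^\pm=\frac x2+\gamma\cdot\begin{cases}\tilde v_k^\pm&\text{if }y_k(s^\pm)=s^\pm,\\ v_k(y_k(s^\pm))&\text{otherwise.}\end{cases}$$
Put $\tilde z_k=\gamma(\tilde v_k^+-\tilde v_k^-)$ and $\tilde D_k=\sum_{j<k}\tilde z_j$. Then $v_k(s^-)=\tilde v_k^-$, and $v_k(s^+)-\tilde v_k^+$ is nonnegative with mean at most $\ell\delta$. Consequently
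$$\mathbb E\max_{k\le K}|D_k-\tilde D_k|\le\ell K\delta.\tag{12}$$

At each iteration $k<K$, sort the decision states of each type by $v_k$, breaking ties in a fixed order. Let $F$ be the array of sorted values. Record each sample $y_k(s^\pm)$ either as "stay" or as the type and rank of its destination.

Given $\mathcal F_k$, these records are independent and have fixed laws. Hence the complete records $\omega(s)$ are i.i.d. across decision states $s$ of one type. Moreover, $\tilde D_k(s)=\Phi_{k,x}(F,\omega(s))$ for a deterministic map $\Phi_{k,x}$.

A *probe* of type $x$ runs the same recursion with the same $F$ and a fresh independent record. Write $D_k^\circ,z_k^\circ$ for its variables, and $\mathbb E_x^\circ,\mathbb P_x^\circ$ for expectation and probability over that record alone.

**Lemma 7.** *Let $g$ be 1-Lipschitz and $\eta\in(0,1)$. If $n$ exceeds a fixed polynomial in $K$, $H$ and $1/\eta$, then*
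$$\mathbb E\max_{k\le K,\;x}\Big|\frac1n\sum_{s\text{ of type }x}g(\tilde D_k(s))-\mathbb E_x^\circ g(D_k^\circ)\Big|\le\eta,$$
*where the sum is over decision states.*

*Proof.* Round $F$ down to multiples of $\eta/(8K)$. This changes $\Phi_{k,x}$ by at most $\eta/4$. A rounded array consists of $2K$ monotone sequences, so there are at most $N=(n+1)^{16K^2H/\eta}$ such arrays. For each fixed array, the summands are i.i.d. and lie in an interval of length $2KH$. Hoeffding's maximal inequality bounds the expectation by
$$\eta/2+KH\sqrt{2\log(4(K+1)N)/n}.\qquad∎$$

For the probe,
$$M_k=(1-\lambda)D_k^\circ+z_k^\circ=\sum_{j<k}\xi_j,\qquad\xi_j=z_{j+1}^\circ-\lambda z_j^\circ,$$
is a martingale with $|\xi_j|\le2H$. Its law is symmetric, by exchanging $+$ and $-$.

Let $\nu_j(x)$ be the variance of $v_j$ over the decision states of type $x$. Each waiting state moves with probability $1/\ell$, and moves to its own type with probability at least $1/(2\ell)$. Therefore
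$$\frac{\nu_j(x)}{16\ell}\le\mathbb E_x^\circ[\xi_j^2\mid\text{the probe's past}]\le\frac{2H^2}\ell.\tag{13}$$
Put $\Sigma_k(x)^2=\mathbb E_x^\circ M_k^2$. This is nondecreasing in $k$ and $\mathcal F_k$-measurable.

**Lemma 8.** *There is an absolute constant $c_0\in(0,1)$ such that $\mathbb P_x^\circ(M_k\le-\Sigma_k(x)/2)\ge c_0$ whenever $\Sigma_k(x)\ge H$.*

*Proof.* Take two probes that share their records after step $j$. They coincide once both waiting states have moved, which takes at most $2\ell$ steps in expectation. By (13), the conditional mean of $\sum_{j<i<k}\xi_i^2$, given the records up to step $j$, is thus at most $\Sigma_k^2+4H^2$. Burkholder's inequality gives
$$\mathbb E_x^\circ M_k^4\lesssim\mathbb E_x^\circ\Big(\sum_{j<k}\xi_j^2\Big)^2\le2\Sigma_k^2(\Sigma_k^2+8H^2)\lesssim\Sigma_k^4.$$
The Paley–Zygmund inequality and symmetry finish the proof. ∎

Fix $\eta=c_0/20$, $C_2=200/c_0$ and $B=160K\delta/c_0$. Let $\mathcal E$ be the event that $\max_x\Sigma_{\lfloor K/2\rfloor}(x)\ge B$.

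### B.4 If the Noise Is Large, So Is the Loss

Suppose that $\mathbb P(\mathcal E)\ge1/2$, and let $\lfloor K/2\rfloor\le k\le K$. Since $|z_k^\circ|\le H\le B/4$, Lemma 8 shows that on $\mathcal E$ some type satisfies $\mathbb P_x^\circ(D_k^\circ\le-\ell B/8)\ge c_0$.

Apply Lemma 7 with $g(D)=\min\{1,(-D-\ell B/16)_+\}$. For $s\sim\rho$, it gives
$$\mathbb P\big(\tilde D_k(s)<-\ell B/16\big)\ge c_0/4-\eta=c_0/5.$$
By (12) and Markov's inequality, $\mathbb P(D_k(s)<0)\ge c_0/10$. When $D_k(s)<0$ we have $\pi_k(-|s)\ge1/2$, so (8) yields
$$\mathbb E\,\rho(V^*-V^{\pi_k})\ge c_0H\delta/80=2.5\,\epsilon.$$
This covers $k=K$ and at least half of the indices $k<K$, which gives both conclusions of the theorem.

### B.5 The Noise Is Large

Suppose instead that $\mathbb P(\mathcal E)<1/2$. We derive a contradiction. Let $T$ be the first $k$ with $\max_x\Sigma_k(x)\ge B$, capped at $\lfloor K/2\rfloor$. Then $\mathbb ET\ge K/6$. By (13), $\Sigma_T(x)^2\le2B^2$ and
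$$\sum_{k<T}\nu_k(x)\lesssim\ell(K\delta)^2.\tag{14}$$
We also have $\mathbb E_x^\circ|D_k^\circ|\le\ell(\Sigma_k(x)+H)$. Lemma 7 with $g=|\cdot|$ and (12) therefore give $\mathbb E\,\rho|D_T|\lesssim\ell K\delta$. Writing $\bar h_k=\rho h_k$, we obtain from (11)
$$\mathbb E\sum_{k<T}\bar h_k\lesssim K\delta.\tag{15}$$

Let $a_k,b_k\in\mathbb R^4$ be the block averages of $u_k$ and $u_k^2$. Each decision state $s$ has weight $1/n$ in its block. The states $s^+$ and $s^-$ have weights $p_k(s)/n$ and $(1-p_k(s))/n$.

**First moments.** At waiting states,
$$u_{k+1}(s^\pm)=\delta\mathbf 1_{\{+\}}+\zeta+\gamma u_k(y_k(s^\pm)),\tag{16}$$
and at decision states (10) holds. Replacing the weight $p_{k+1}$ or $\bar p$ by $p_k$ changes the conditional mean of a pair's contribution by at most $h_k$. The conditional standard deviation of each block average is at most $H/\sqrt n\le\delta$. Hence
$$\mathbb E_k\|a_{k+1}\|_\infty\le\gamma\|a_k\|_\infty+C(\delta+\bar h_k).$$
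Summing and using (15) and $K\delta\ge H$,
$$\mathbb E\sum_{k<T}\|a_k\|_\infty\lesssim HK\delta\lesssim K\epsilon.\tag{17}$$

**Second moments from below.** Square (10) and (16). The same change of weights now costs at most $4Hh_k$. Because $\zeta$ depends only on blocks, the averaged cross term in (16) is at most $2\tau\|a_k\|_\infty$ in absolute value. Using (9) and (10), we find
$$\mathbb E_kb_{k+1}\ge\gamma^2\bar Pb_k+\begin{cases}-C(H+1/\beta)\bar h_k&\text{on decision blocks},\\ \tau/400-C(\tau\|a_k\|_\infty+H\delta+H\bar h_k)&\text{on waiting blocks}.\end{cases}$$
Average with $\mu$, which gives the decision blocks mass less than $1/\ell$, and sum up to $T$. The boundary term is at most $H^2\le K\epsilon$. By (15) and (17),
$$\frac2H\,\mathbb E\sum_{k<T}\mu b_k\ge\frac{K\tau}{3600}-C'K\tau\Big(\epsilon+\frac{\epsilon}{\beta\ell\tau H}\Big)$$
for an absolute constant $C'$. The hypotheses on $\epsilon$ and $\beta$ make the bracket small, so
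$$\mathbb E\sum_{k<T}\mu b_k\gtrsim K\tau H.\tag{18}$$

**Second moments from above.** Let $b_k^{\rm dec}$ be the larger of the two decision entries of $b_k$. Then $b_k^{\rm dec}\le\nu_k(0)+\nu_k(1)+H\|a_k\|_\infty$.

At a waiting state $w$, treat stays and moves separately in (16). By (9),
$$\begin{aligned}\mathbb E_ku_{k+1}(w)^2&\le(1-\tfrac1\ell)(|u_k(w)|+1)^2+\tfrac2\ell b_k^{\rm dec}+C\tau\\&\le(1-\tfrac1{2\ell})u_k(w)^2+\tfrac2\ell b_k^{\rm dec}+C'\tau.\end{aligned}$$
Summing gives $\mathbb E\sum_{k<T}u_k(w)^2\lesssim\mathbb E\sum_{k<T}b_k^{\rm dec}+K\ell\tau+\ell H^2$. With (14), (17) and $\ell H^2\le KH\epsilon$, we conclude that
$$\mathbb E\sum_{k<T}\mu b_k\lesssim\ell(K\delta)^2+KH\epsilon+K\ell\tau.$$

Compare this with (18). The last two terms are a small fraction of $K\tau H$, because $\epsilon\le c$, $\ell\le\sqrt H$ and $H\ge C$. Thus
$$K\gtrsim\frac{\tau H}{\ell\delta^2}\asymp\frac{\tau H^3}{\ell\epsilon^2}.$$
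For small $c$, this contradicts the assumed upper bound on $K$. ∎

## C PROOFS OF PROPOSITION 3 AND COROLLARY 4

**Proposition 3(a).** Take one state with rewards $\delta=4\epsilon/H$ and $0$. The worse action has probability $1/(1+e^{\beta k\delta})>1/4$ whenever $\beta k\delta\le1$. The loss then exceeds $H\delta/4=\epsilon$. ∎

**Proposition 3(b).** This is the standard two-point argument. Take states $\{0,1\}$, rewards $r(s,a)=s$ and uniform $\rho$. Action $a=\pm1$ leads to state $1$ with probability $\frac12+\sigma a\eta$, where $\eta=1/(16\sqrt K)$ and the sign $\sigma$ is unknown. Any policy loses at least $H\eta/4$ times its probability of choosing the wrong action at state $0$. The two laws of the $4K$ samples have KL divergence at most $88K\eta^2<1/2$. By Pinsker's inequality, that probability has mean at least $1/4$ for one of the signs. ∎

**Corollary 4.** For small $\epsilon$, Proposition 3(b) rules out every $K<H^2/\epsilon$. Theorem 2 therefore gives
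$$K_\beta\gtrsim\frac{\tau H^3}{\ell\epsilon^2}\qquad\text{for }\beta\ge\frac{C\epsilon}{\ell\tau H}.$$
For all smaller $\beta$, Proposition 3(a) gives $K_\beta\ge H/(4\beta\epsilon)\gtrsim\ell\tau H^2/\epsilon^2$. Take $\ell=2$ for (a), $\ell=\tau/4$ for (b), and $\ell=\sqrt H/4$ for (c). The upper bounds follow from Theorem 1. ∎
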